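# A nearly optimal discrete step-up procedure under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete multiple testing procedures gain power by discounting sparse contingency tables. We determine how large this gain can be when two groups of independent subjects are compared on $n$ arbitrarily dependent binary responses. An explicit step-up procedure is shown to control the false discovery rate in finite samples, and a matching lower bound is proved at every data set. For counts up to the square root of the group size, no valid adjustment that is monotone in the other tables improves on ours by more than a fixed polynomial in the total count of the table being tested. This factor depends neither on $n$ nor on the other tables. As an application we obtain a sharp detection threshold.

## 1. Introduction

Suppose that two groups are compared on $n$ binary responses, such as adverse events, and that the false discovery rate (FDR) is to be controlled. Responses of the same subject are dependent in an unknown way. The procedure of Benjamini and Yekutieli (2001), abbreviated BY, allows for this by multiplying each $p$-value by $nD$, where $D=\sum_{r\le n}1/r$. When most responses are rare this is wasteful, since most of the $n$ tables are nearly empty.

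Tarone (1990) and Westfall and Wolfinger (1997) showed how to discount such tables for the familywise error rate; see also Zhu and Guo (2020). For the FDR of independent tests, see Heyse (2011), Döhler, Durand and Roquain (2018) and Barber and Samworth (2025). For arbitrary dependence, Döhler (2018) introduced the discrete BY procedure (DBY). It replaces $nx$ by $G(x)=F_1(x)+\dots+F_n(x)$, where $F_j$ is the null distribution function of the $p$-value $PV_j$.

Döhler's theorem treats the $F_j$ as fixed. For Fisher's exact test they depend on the observed margins, and under dependence the margin of one table carries information about the $p$-value of another. The appendix shows that DBY can then have an FDR close to one. A related difficulty is known for permutation methods, which require the true nulls to have the same joint distribution in both groups (Westfall and Troendle, 2008; Kaizar, Li and Hsu, 2011). Valid data-driven weights can be obtained from independent groups of tests (Ignatiadis and Huber, 2021) or by splitting the sample (Rubin, Dudoit and van der Laan, 2006). None of these results says how much can be gained from sparsity when the dependence is unrestricted.

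We answer this question for rare responses, up to a polynomial in the counts of the table being tested. The answer is an explicit function $\rho$ of the observed tables. Theorem 1 shows that a polynomial multiple of $\rho$ yields FDR control, with no harmonic factor. Theorem 2 shows that no valid monotone adjustment is more than polynomially smaller than $\rho$, at any data set. The $p$-values and the possible gains vary exponentially with the counts, so the two bounds identify the optimal exponent.

Section 2 contains these results and Section 3 derives a sharp power comparison from them. Limitations are discussed in Section 4.

## 2. Theoretical results

Each of $N$ treated subjects and $N_0$ controls yields a vector of $n$ binary responses.

**Assumption 1.** *The $N+N_0$ vectors are independent. Those of the treated subjects have a common distribution $P$ on $\{0,1\}^n$, and those of the controls have a common distribution $Q$.*

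The distributions $P$ and $Q$ are arbitrary. Let $\theta_i$ and $\eta_i$ be the probabilities of response $i$ under $P$ and $Q$. We test $H_i:\theta_i\le\eta_i$ and write $I$ for the set of true hypotheses. The pair $(P,Q)$ is a *complete null* if $I=\{1,\dots,n\}$. The $i$th *table* is the pair $(S_i,U_i)$ of counts among treated subjects and controls, and $T_i=S_i+U_i$ is its margin.

A *score* $\psi$ assigns numbers $\psi_1,\dots,\psi_n\in[0,\infty]$ to each data set. The step-up procedure $\mathrm{SU}(\psi,\alpha)$ computes $R=\max\{r:\psi_{(r)}\le\alpha r\}$, with $R=0$ if there is no such $r$, and rejects the $R$ hypotheses with the smallest scores. BY uses $\psi_i=nD\,PV_i$ and DBY uses $\psi_i=D\,G(PV_i)$, where $PV_i$ is the one-sided Fisher $p$-value. We call $\psi$ *valid* if $\mathrm{SU}(\psi,\alpha)$ has $\mathrm{FDR}\le\alpha$ for all $P$, $Q$ and $\alpha\in(0,1)$.

Write $b(k;N,\theta)$ for the binomial probabilities and $(x)_d=x(x-1)\cdots(x-d+1)$. For $0\le k\le s\le N$ and $d=s-k$, put
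$$
M_{k,u}=\#\{j:S_j\ge k,\ U_j\ge u\},\qquad
f_{k,s}(\theta)=\frac{(N)_d}{(s)_d}\,\theta^d,\qquad
g_u(\theta)=\sum_{v\le u}b(v;N_0,\theta).
$$
Note that
$$
b(s;N,\theta)=f_{k,s}(\theta)\,b(k;N-d,\theta).\tag{1}
$$
For a table $(S_i,U_i)=(s,u)$ define
$$
\rho_i=\max_{0\le\theta\le1}\ \min_{0\le k\le s}\ M_{k,u}\,f_{k,s}(\theta)\,g_u(\theta),
\qquad \psi_i^*=(T_i+2)^5\rho_i .\tag{2}
$$
Table $i$ is itself counted in $M_{k,u}$, so $\rho_i>0$.

The product in (2) extrapolates from the number of tables that reach the count $k$ to the number of null tables one might expect at $(s,u)$, if the response rate were $\theta$. We use the most favourable $k$ and the least favourable $\theta$.

### 2.1. FDR control

**Theorem 1.** *Under Assumption 1, $\sum_{i\in I}\mathrm E(1/\psi_i^*)\le1$. Consequently:*

*(a) the score $\psi^*$ is valid;*

*(b) $\mathrm E\,\#\{i\in I:\psi^*_i\le y\}\le y$ for all $y>0$. In particular, rejecting $H_i$ when $\psi_i^*\le\alpha$ controls the familywise error rate.*

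*Comments.* The first assertion says that the $n/\psi_i^*$ are compound e-values (Ignatiadis, Wang and Ramdas, 2024). The step from there to (a) is due to Wang and Ramdas (2022). The first half of the following lemma can be read as sample splitting averaged over all splits. Averaging e-values to remove randomness is also used by Ren and Barber (2024). Throughout, $0/0=0$.

**Lemma 1.** *Let $0\le a\le a'\le1$ and $J=\{i\in I:a\le\theta_i\le a'\}$. For all $k\le s$ and $u$,*
$$
\sum_{i\in J}\mathrm E\,\frac{\mathbf 1\{S_i=s,\ U_i=u\}}{M_{k,u}}\le f_{k,s}(a')\,g_u(a).
$$

*Proof.* Let $d=s-k$. Compute $S_j'$ and $M'_{k,u}$ after deleting the last $d$ treated subjects, so that $M'_{k,u}\le M_{k,u}$. Let $B_i$ be the event that all deleted subjects show response $i$.

Given the controls and the unordered treated sample, $B_i$ has probability $(s)_d/(N)_d$ when $S_i=s$. On the other hand, $B_i$ is independent of the retained data and has unconditional probability $\theta_i^d$. Therefore
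$$
\mathrm E\,\frac{\mathbf 1\{S_i=s,U_i=u\}}{M_{k,u}}
=\frac{(N)_d}{(s)_d}\,\mathrm E\,\frac{\mathbf 1_{B_i}\mathbf 1\{S_i'=k,U_i=u\}}{M_{k,u}}
\le f_{k,s}(\theta_i)\,\mathrm E\,\frac{\mathbf 1\{S'_i=k,U_i=u\}}{M'_{k,u}},
$$
and $f_{k,s}(\theta_i)\le f_{k,s}(a')$ for $i\in J$.

Now condition on the treated sample. This fixes $J'=\{i\in J:S_i'=k\}$. Let $x_<$, $x_=$ and $x_>$ be the numbers of $i\in J'$ with $U_i<u$, $U_i=u$ and $U_i>u$. Then
$$
\sum_{i\in J}\frac{\mathbf 1\{S'_i=k,U_i=u\}}{M'_{k,u}}\le\frac{x_=}{x_=+x_>}\le\frac{x_<+x_=}{|J'|}.
$$
If $J'$ is not empty, the conditional expectation of the last ratio is the average of $g_u(\eta_i)$ over $J'$. This is at most $g_u(a)$, because $g_u$ is non-increasing and $\eta_i\ge\theta_i\ge a$. ∎

*Proof of Theorem 1.* We first show that
$$
\Sigma_{s,u}:=\sum_{i\in I}\mathrm E\,\frac{\mathbf 1\{S_i=s,U_i=u\}}{\rho_i}\le2e(s+1)^2.\tag{3}
$$
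If table $i$ equals $(s,u)$, then for every $x$ for which the denominators are positive,
$$
\frac1{\rho_i}\le\sum_{k=0}^s\frac1{M_{k,u}\,f_{k,s}(x)\,g_u(x)}.\tag{4}
$$
If $s=0$, take $x=0$. If $u=N_0$, take $x=1$. In both cases Lemma 1 with $[a,a']=[0,1]$ gives $\Sigma_{s,u}\le s+1$.

Suppose that $s\ge1$ and $u<N_0$. Then $g_u$ is the survival function of the $\mathrm{Beta}(u+1,N_0-u)$ distribution. This distribution has a log-concave density, so $g_u$ is log-concave. Define $0=a_0<a_1<\cdots$ by $g_u(a_\nu)=e^{-\nu}$, and note that $a_\nu\to1$. Since $-\log g_u$ is convex and vanishes at $0$, the ratio $a_\nu/\nu$ is non-increasing.

A true hypothesis with $\theta_i=1$ has $U_i=N_0$ and contributes nothing. For the true hypotheses with $\theta_i\in[a_{\nu-1},a_\nu]$, apply (4) at $x=a_{\nu'}$, where $\nu'=\min(\nu,2s)$. By Lemma 1 their contribution to $\Sigma_{s,u}$ is at most
$$
\sum_{k=0}^s\frac{f_{k,s}(a_\nu)\,e^{-(\nu-1)}}{f_{k,s}(a_{\nu'})\,e^{-\nu'}}
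\le e(s+1)\Big(\frac{\nu}{\nu'}\Big)^{s}e^{-(\nu-\nu')}
\le e(s+1)\,e^{-(\nu-\nu')/2}.
$$
The sum over $\nu\ge1$ is $e(s+1)\{2s+(\sqrt e-1)^{-1}\}$, which proves (3).

Next, $\sum_{s=0}^T(s+1)^2\le(T+\frac32)^3/3$. Also $(T+\frac32)^3(T+3)\le(T+2)^4$ by the inequality of arithmetic and geometric means. Hence
$$
\sum_{i\in I}\mathrm E\frac1{\psi^*_i}=\sum_{s,u}\frac{\Sigma_{s,u}}{(s+u+2)^5}
\le\frac{2e}3\sum_{T\ge0}\frac1{(T+2)(T+3)}=\frac e3<1 .
$$
Every hypothesis rejected by $\mathrm{SU}(\psi^*,\alpha)$ satisfies $1/R\le\alpha/\psi_i^*$. Summing over $I$ and taking expectations gives (a). Statement (b) is Markov's inequality. ∎

*Example.* The maximisation in (2) can be avoided at some cost. We have
$$
\theta^dg_u(\theta)=\sum_{v\le u}\frac{(v+d)_d}{(N_0+d)_d}\,b(v+d;N_0+d,\theta)\le\frac{(u+d)_d}{N_0^d},
$$
and so, for every $0\le d\le s$,
$$
\rho_i\le M_{s-d,u}\Big(\frac N{N_0}\Big)^d\frac{(u+d)_d}{(s)_d}.\tag{5}
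$$
Suppose that $N=N_0$, that one table is $(40,0)$, and that all other treated counts are below $20$. With $d=20$ we get $\psi_i^*\le42^5/\binom{40}{20}<0.001$. This holds however many other tables there are.

### 2.2. Optimality

Let $z$ and $z'$ be data sets. Write $(z',j)\preceq(z,i)$ if the following two conditions hold.

- Table $j$ of $z'$ equals table $i$ of $z$.
- The other tables of $z'$ can be matched one-to-one with the other tables of $z$ so that neither count of a table of $z'$ exceeds the corresponding count of its partner.

Thus $z'$ shows the same table against a sparser background. A score is *monotone* if $\psi_j(z')\le\psi_i(z)$ whenever $(z',j)\preceq(z,i)$. This expresses the idea behind the discrete procedures: thinning out the other tables should not increase the multiplicity adjustment.

The BY score and $\psi^*$ are monotone. So is every score $PV_i\cdot\#\{j:T_j\ge t(PV_i)\}$ with a fixed function $t$, which is the form of Tarone's adjustment for rare responses. To cover all scores, including $D\,G(PV_i)$ and scores that use subject-level data, put
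$$
\bar\psi_i(z)=\max\{\psi_j(z'):(z',j)\preceq(z,i)\}.
$$
For a monotone score, $\bar\psi=\psi$.

**Theorem 2.** *Let $z$ be any data set, let its $i$th table be $(s,u)$, and put*
$$
\Lambda=100\,(s+u+2)^2\exp\Big(\frac{s^2}{4(N-s+1)}\Big).
$$

*(a) Suppose that $\psi$ is valid, or that $\mathrm E\,\#\{j:\psi_j\le y\}\le y$ for all $y>0$ under every complete null. Then $\bar\psi_i(z)\ge\rho_i(z)/\Lambda$.*

*(b) Consider any non-randomised procedure, of any form, that controls the FDR at a given level $\alpha$ under Assumption 1. If $\rho_i(z)>\alpha\Lambda M_{s,u}(z)$, then there is a pair $(z',j)\preceq(z,i)$ such that the procedure rejects nothing at $z'$.*

Both parts follow from the construction of a least favourable null distribution.

**Proposition 1.** *In the setting of Theorem 2 there are an integer $r$ with $1\le r\le M_{s,u}(z)$ and a complete null with the following property. With probability at least $\rho_i(z)/(r\Lambda)$, the random data set $Z$ has at least $r$ indices $j$ such that $(Z,j)\preceq(z,i)$.*

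We need two facts about a binomial variable $W$ and an integer $v$ between $0$ and the number of trials. If $\mathrm EW\le v$, Chebyshev's inequality puts mass at least $3/4$ on at most $4\sqrt v+1\le\sqrt{17(v+1)}$ integers. Hence
$$
\max_k\Pr(W=k)\ge\frac1{6\sqrt{v+1}}\qquad\text{if }\mathrm EW\le v.\tag{6}
$$
When $\mathrm EW=v$, the maximum is attained at $v$. The ratio $\Pr(W\ge v)/\Pr(W=v)$ is non-decreasing in the success probability, and $\Pr(W\le v)/\Pr(W=v)$ is non-increasing. Therefore
$$
6\sqrt{v+1}\,\Pr(W=v)\ge\begin{cases}\Pr(W\ge v)&\text{if }\mathrm EW\le v,\\ \Pr(W\le v)&\text{if }\mathrm EW\ge v.\end{cases}\tag{7}
$$

*Proof of Proposition 1.* Write $M_k=M_{k,u}(z)$, so that $M_0\ge\dots\ge M_s\ge1$.

*Step 1: choice of parameters.* For $\theta\ge s/N$ we have $f_{k,s}(\theta)\ge1=f_{s,s}(\theta)$. The minimum in (2) then equals $M_sg_u(\theta)$, which is non-increasing in $\theta$. We may therefore fix a maximiser $\theta\le s/N$. If $s\ge1$, then $\theta>0$, because $f_{0,s}(0)=0$.

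Put $\beta_k=\Pr(\mathrm{Bin}(N,\theta)\ge k)$, which is positive for $k\le s$, and
$$
A=\min_{k\le s}\frac{M_k}{\beta_k},\qquad r=\lceil A\beta_s\rceil,\qquad
\ell=1+\Big\lfloor\frac A{2r(2s+1)}\Big\rfloor,\qquad \eta=\max\Big(\theta,\frac u{N_0}\Big).
$$
Then $1\le r\le M_s$. Moreover $r\ell\le M_0\le n$. This is clear if $\ell=1$, and otherwise $r\ell\le2r(\ell-1)\le A\le M_0$.

*Step 2: the null distribution.* Form $\ell$ blocks of $r$ responses each, and let the remaining responses be identically zero. Within a subject, all responses of a block are equal. In a treated subject the blocks are independent Bernoulli$(\theta)$ variables. In a control, all blocks equal a single Bernoulli$(\eta)$ variable. Since $\theta\le\eta$, this is a complete null.

Let $C_1,\dots,C_\ell$ be the treated counts of the blocks and $U$ their common control count. Let $E_m$ be the event that

1. $U=u$ and $C_m=s$;
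2. no other block has treated count at least $s$;
3. for each $k<s$, fewer than $\lfloor M_k/r\rfloor$ other blocks have treated count at least $k$.

These events are disjoint. On $E_m$ no treated count exceeds $s$, and for each $k\le s$ at most $M_k$ of the $r\ell$ responses have treated count at least $k$.

List these responses by decreasing treated count, starting with any $j$ in block $m$. List the tables of $z$ with control count at least $u$ by decreasing treated count truncated at $s$, starting with table $i$. Match the two lists in order, and match the zero responses with the remaining tables of $z$. This shows that $(Z,j)\preceq(z,i)$ for all $r$ indices $j$ in block $m$.

Conditions 2 and 3 are independent of condition 1. We have $\beta_s\le r/A$, $\beta_k\le M_k/A$ and $\lfloor M_k/r\rfloor\ge M_k/(2r)$. By Markov's inequality, the probability that condition 2 or 3 fails is at most
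$$
(\ell-1)\Big(\beta_s+\sum_{k<s}\frac{\beta_k}{\lfloor M_k/r\rfloor}\Big)\le(\ell-1)\frac{r(2s+1)}A\le\frac12 .
$$
Hence
$$
\Pr\Big(\bigcup_mE_m\Big)\ge\frac\ell2\,b(s;N,\theta)\,b(u;N_0,\eta)\ge\frac{A\,b(s;N,\theta)\,b(u;N_0,\eta)}{4r(2s+1)}.\tag{8}
$$

*Step 3: comparison with $\rho_i$.* By (7) if $\eta=\theta$, and by (6) otherwise,
$$
b(u;N_0,\eta)\ge\frac{g_u(\theta)}{6\sqrt{u+1}}.\tag{9}
$$

Let $k$ attain the minimum defining $A$. There is a $k'\in\{k,\dots,s\}$ with $\beta_k\le6\sqrt{s+1}\,b(k';N,\theta)$. If $k\ge N\theta$, take $k'=k$ and use (7). Otherwise take a mode $k'\in\{\lfloor N\theta\rfloor,\lceil N\theta\rceil\}$ and use (6).

With $d=s-k'$ we have
$$
b(k';N,\theta)\le\frac{(N)_{k'}}{(N-d)_{k'}}\,b(k';N-d,\theta)\le\exp\Big(\frac{k'd}{N-s+1}\Big)\,b(k';N-d,\theta),
$$
and $k'd\le s^2/4$. Using (1) and $M_k\ge M_{k'}$ we obtain
$$
A\,b(s;N,\theta)\ge\frac{M_{k'}\,f_{k',s}(\theta)}{6\sqrt{s+1}}\exp\Big(-\frac{s^2}{4(N-s+1)}\Big).\tag{10}
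$$

Insert (9) and (10) into (8). By the choice of $\theta$ we have $M_{k'}f_{k',s}(\theta)g_u(\theta)\ge\rho_i(z)$. It remains to note that
$$
144(2s+1)\sqrt{(s+1)(u+1)}\le288(s+1)^{3/2}(u+1)^{1/2}\le100(s+u+2)^2,
$$
since $x^{3/2}(1-x)^{1/2}\le3\sqrt3/16$ on $[0,1]$. ∎

*Proof of Theorem 2.* Work under the complete null of Proposition 1, and let $p\ge\rho_i(z)/(r\Lambda)$ be the probability of the event described there. Under a complete null, the FDR is the probability of at least one rejection.

For (a), we may assume that $\bar\psi_i(z)$ is finite. Take any $y>\bar\psi_i(z)$. On the event, at least $r$ scores are below $y$. If $\psi$ is valid and $y<r$, then $\mathrm{SU}(\psi,y/r)$ makes a rejection on this event, so $rp\le y$. The same inequality is trivial if $y\ge r$, and it is immediate under the second hypothesis of (a). Thus $y\ge\rho_i(z)/\Lambda$.

In (b) we have $p>\alpha$, so the procedure cannot make a rejection at every data set in the event. ∎

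**Corollary 1.** *Let $\psi$ be any valid monotone score. At every data set,*
$$
\psi_i^*\le140\,(T_i+2)^7\,\psi_i\qquad\text{for all }i\text{ with }S_i\le\sqrt N .
$$
*In particular, let $t\le\sqrt N$ and $\alpha'=\alpha/\{140(t+2)^7\}$. If the tables rejected by $\mathrm{SU}(\psi,\alpha')$ have margins at most $t$, then all of them are rejected by $\mathrm{SU}(\psi^*,\alpha)$.*

*Proof.* If $s^2\le N$, then $N-s+1\ge\frac34s^2$, so the exponential in $\Lambda$ is at most $e^{1/3}<1.4$. Theorem 2(a) now gives the inequality. If $\mathrm{SU}(\psi,\alpha')$ rejects $R'$ hypotheses, each of them has $\psi_i^*\le\alpha R'$. Hence $\mathrm{SU}(\psi^*,\alpha)$ rejects them too. ∎

*Comments.* The competing score may be designed for the very data set at which the comparison is made. For margins of order $\log n$, the factor in Corollary 1 is polylogarithmic in $n$.

Some power of the margin is unavoidable, even for $n=1$. Let $N=N_0\ge4t^2$. For each $(s,u)$, consider the score that equals $\sup_{\theta\le\eta}b(s;N,\theta)b(u;N,\eta)$ at this table and $\infty$ elsewhere. It is valid and monotone, and its finite value is $O(1/t)$ when $s,u\in[t/2,2t]$. Under $\theta_1=\eta_1=t/N$ these tables have total probability tending to one as $t\to\infty$. A single valid score therefore cannot be below $1/2$ on all of them, and it loses a factor of order $t$ against one of these competitors.

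## 3. Power study

We consider a two-sample scenario of the kind simulated by Döhler (2018), in a regime where the optimal threshold can be found exactly.

Let $n\to\infty$, $L=\log n$, $N=N_0$ and $N/L^2\to\infty$. The responses are independent, but procedures must be valid without this knowledge. For $j\ge2$ let $\theta_j=\eta_j=\lambda L/N$. Let $\theta_1=\sigma L/N$ and $\eta_1=\tau L/N$, where $\lambda>0$ and $0\le\tau\le\lambda<\sigma$ are fixed. Define
$$
h(x,c)=x\log\frac xc-x+c,\qquad \Delta(c)=h(\sigma,c)+h(\tau,c).
$$
The function $\Delta$ is minimised at $\bar c=(\sigma+\tau)/2$. Put $\Delta^*=\Delta(\min(\lambda,\bar c))$.

**Corollary 2.** *Fix $\alpha\in(0,1)$.*

*(a) If $\Delta^*>1$, then $\mathrm{SU}(\psi^*,\alpha)$ rejects $H_1$ with probability tending to one.*

*(b) If $\Delta^*<1$, then for every sequence of valid monotone scores $\psi$, the procedure $\mathrm{SU}(\psi,\alpha)$ rejects $H_1$ with probability at most $\alpha+o(1)$.*

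*Proof.* Condition on the first table $(s,u)$. By the law of large numbers we may assume that $s/L\to\sigma$ and $u/L\to\tau$. Write $\theta=cL/N$. Uniformly for $k,d=O(L)$ and bounded $c>0$, Stirling's formula gives
$$
b(k;N-d,\theta)=n^{-h(k/L,\,c)+o(1)}.
$$
By (7), the tail beyond $k$ that points away from the mean has the same exponent. The statements below hold with probability tending to one.

(a) It suffices to show that $\rho_1\le n^{-\varepsilon}$ for some $\varepsilon>0$.

Suppose first that $h(\sigma,\lambda)>1$. Choose $\delta>0$ with $\sigma-\delta>\lambda$ and $h(\sigma-\delta,\lambda)>1$, and let $d=\lfloor\delta L\rfloor$. A union bound gives $M_{s-d,u}=1$. Since $\tau+\delta<\sigma$, (5) yields $\rho_1\le\{(u+d)/s\}^d\le n^{-\varepsilon}$.

Suppose now that $h(\sigma,\lambda)\le1$. For $0<c\le\lambda$, take $k=\lfloor cL\rfloor$ in (2) and use (1) and $M_{k,u}\le n$. The product in (2) is then at most
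$$
n^{1+o(1)}\,b(s;N,\theta)\,g_u(\theta)\le n^{1-\Delta^*+o(1)},
$$
because $\Delta^*$ is the minimum of $h(\sigma,c)+h(\tau,c)\mathbf 1\{c>\tau\}$ over $0<c\le\lambda$.

For $c>\lambda$, take $k=s$. Markov's inequality gives $M_{s,u}\le n^{1-h(\sigma,\lambda)+o(1)}$, and $g_u(\theta)\le g_u(\lambda L/N)\le n^{-h(\tau,\lambda)+o(1)}$. The product is at most $n^{1-\Delta(\lambda)+o(1)}$, and $\Delta(\lambda)\ge\Delta^*>1$.

(b) Take $c=\min(\lambda,\bar c)$. For $k\le s$, the variable $M_{k,u}-1$ is binomial. Since $\tau\le\lambda$ and $c\le\lambda$, its mean satisfies
$$
\mu_k\ge n^{1-o(1)}\,b(k;N-s+k,\theta).
$$
We have $M_{k,u}\ge\mu_k/L^2$ for all $k\le s$. This is trivial if $\mu_k\le L^2$. For each of the $O(L)$ other values of $k$, it fails with probability at most $4/L^2$ by Chebyshev's inequality.

By (1) it follows that
$$
\rho_1\ge n^{1-o(1)}\,b(s;N,\theta)\,b(u;N,\theta)=n^{1-\Delta^*-o(1)}.
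$$
Theorem 2 shows that $\psi_1\to\infty$ in probability. If $H_1$ is rejected, then $R\ge\psi_1/\alpha$ and the false discovery proportion is $1-1/R$. FDR control gives the claim. ∎

*Comments.* Stirling's formula also gives $PV_1=n^{-\Delta(\bar c)+o(1)}$, so the threshold of BY is $\Delta(\bar c)=1$. If $\bar c\le\lambda$, no valid monotone score improves on this threshold. If $\bar c>\lambda$, then $\Delta^*>\Delta(\bar c)$.

For example, let $\lambda=\tau=1$. The optimal threshold is $\sigma=e\approx2.72$, while that of BY is $\sigma\approx4.08$. DBY does no better than BY here. Almost all tables have margin $(2+o(1))L$ and can attain a $p$-value below $1/n$, and consecutive attainable $p$-values differ by a factor $O(L)$. Hence $G(x)\ge n^{1-o(1)}x$ for $x\ge1/n$. In this example the new procedure detects smaller effects than DBY, although it is valid under weaker assumptions.

## 4. Discussion

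We have shown that, for rare responses, the quantity $\rho$ in (2) is the best monotone multiplicity adjustment under arbitrary dependence, up to a polynomial in the margin of the table being tested. The least favourable distributions are simple: blocks of responses are independent among treated subjects and perfectly correlated among controls.

The factor $(T_i+2)^5$ has not been optimised, and for a few thousand tests with small counts it outweighs the gain. The procedure is of most interest when $n$ is very large. One such setting is the search over combinations of features, where Tarone's adjustment is commonly used (Terada et al., 2013).

One can insure against a loss relative to BY. For $\gamma\in(0,1)$ let
$$
e_i=\frac{\mathbf 1\{D\,PV_i\le\gamma\alpha\}}{\alpha\,\lceil nD\,PV_i/(\gamma\alpha)\rceil}.
$$
Since $e_i$ is non-increasing in $PV_i$, comparison with uniform $p$-values gives $\sum_{i\in I}\mathrm E\,e_i\le\gamma$. As in Theorem 1, the step-up procedure with scores $\{e_i+(1-\gamma)/\psi_i^*\}^{-1}$ controls the FDR at level $\alpha$. Its rejections include those of BY at level $\gamma\alpha$ and those of $\mathrm{SU}(\psi^*,(1-\gamma)\alpha)$.

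Three questions remain open.

- For counts much larger than $\sqrt N$, Theorem 1 still holds, but the two bounds no longer match.
- For procedures that are not based on a monotone score, Theorem 2(b) loses the factor $M_{s,u}$. This factor equals one when no other table has both counts at least as large as those of the table being tested.
- For the point hypotheses $\theta_i=\eta_i$, twice the smaller of the two one-sided scores is valid. Our lower bound does not always carry over, since the construction may use $\theta<\eta$.

## Appendix

We show that DBY, applied to Fisher's exact tests, is not valid under Assumption 1.

### Numerical example

Take $N=N_0=25$, $n=2000$ and $\alpha=0.05$, which are values used in the simulations of Döhler (2018). Let every response have probability $0.07$ in both groups. The responses of a treated subject are independent, while a control shows either all responses or none.

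With probability $0.93^{25}$, all control counts are zero. In that case $PV_j=(25)_{S_j}/(50)_{S_j}$ is the smallest $p$-value attainable with margin $T_j$. Hence $F_j(x)=0$ for $x<PV_j$, and
$$
G(x)\le x\cdot\#\{j:PV_j\le x\}.
$$
It follows that DBY rejects every hypothesis with $PV_j\le\alpha/D\approx0.0061$. A treated count of $7$ gives $PV_j\approx0.0048$. Therefore
$$
\mathrm{FDR}\ge0.93^{25}\,\big\{1-\Pr(\mathrm{Bin}(25,0.07)\le6)^{2000}\big\}\approx0.15 .
$$

### Mathematical considerations

The example does not contradict the theorem of Döhler (2018). To regard $G$ as fixed, one must condition on all margins at once. However, $F_j$ is only the null distribution of $PV_j$ given its own margin.

A moderately larger constant $D$ does not repair the procedure. Let each treated subject show exactly one response, chosen uniformly at random. Let each control show all responses with probability $1/n$ and none otherwise. This is a complete null.

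With probability at least $1-N_0/n$, all control counts are zero. At most $N$ tables are then non-empty, and each of them has $p$-value at most $N/(N+N_0)$. The empty tables have $F_j(x)=0$ for $x<1$, so $G(PV_{(1)})\le N^2/N_0$.

Now fix $N$ and take $N_0=\lfloor\varepsilon n\rfloor$. The score $D\,G(PV_i)$ has FDR at least $1-\varepsilon$ for every constant $D\le\alpha N_0/N^2$. The constant would have to be of order $n$ rather than $\log n$.
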